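# Estimation of the Average Treatment Effect When the First Stage Changes Sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ai, Huang and Zhang (2022) estimate the average treatment effect under unmeasured confounding by dividing weighted outcomes by a fitted first stage. In their simulation design the first stage takes both signs, but the sign changes inside a gap in the covariate support. This paper asks what happens when the gap is closed. The effect remains identified. Their estimator, however, becomes inconsistent with a Cauchy limit, and its confidence interval widens at least as fast as $\sqrt N$. We then determine the best possible rate. Suppose there are $r$ covariates, the design and first stage have smoothness $\alpha$, and the outcome regressions have smoothness $\beta\in(1,\alpha]$. Up to logarithms the minimax rate is $N^{-e}$, where
$$e=\min\left\{\frac{\beta}{2\beta+1},\ \frac{2(\alpha+\beta-1)}{2\alpha+2\beta+r+1},\ \frac{\alpha\beta}{2\alpha+r}\right\}.$$
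No nuisance function is assumed known. When the first exponent is strictly smallest, the rate is exact and normal confidence intervals are available.

*Keywords*: Average treatment effect; Unmeasured confounders; Irregular identification; Minimax rate.

## 1 Introduction

When some confounders are unmeasured, an instrument usually identifies only a local effect (Imbens and Angrist, 1994). Wang and Tchetgen Tchetgen (2018) found conditions under which it identifies the average treatment effect (ATE). The ATE is then the mean of $\delta^Y(X)/\delta^D(X)$, the ratio of the instrument's conditional effects on the outcome and on the treatment. Ai, Huang and Zhang (2022) estimated this mean by covariate balancing. They proved efficiency under conditions that include $\mathbb E[\delta^D(X)^{-2}]<\infty$.

This model does not need monotonicity, and their simulations use that freedom. Their covariate is uniform on $(-1,-0.5)\cup(0.5,1)$, and the fitted first stages in Figure 3 of their supplement occupy $[-0.625,-0.125]\cup[0.125,0.625]$. The sign changes where there are no data. On a connected support, a continuous first stage with both signs must pass through zero. What then becomes of the estimator, and how well can the ATE be estimated?

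Three lines of work are related.

- Słoczyński (2020) and Carr (2026) allow the sign of the first stage to vary. Their targets give little weight to covariate values near its zeros.
- Means of ratios with small denominators are irregular (Khan and Tamer, 2010). Trimming and bias correction have been studied for observed denominators (Graham and Powell, 2012; Sasaki and Ura, 2022; Chen, Jin and Ren, 2026) and for parametrically estimated ones (Ma and Wang, 2020; Ma, Sant'Anna, Sasaki and Ura, 2023). Ma and Wang also obtain stable limits.
- For integrals over an unknown upper contour set, Chen and Gao (2025) prove the lower bound $N^{-\alpha/(2\alpha+1)}$. They attain it by split-sample debiasing when $\alpha\ge(r+1)/2$.

In the present problem the denominator and its zero set are both nonparametric, and we place no restriction on the dimension. We first derive the Cauchy limit of the covariate-balancing estimator, with a growing sieve and no sample splitting. We then find the minimax exponent and construct an estimator that attains it. For $\alpha=\beta\ge2$, the one-dimensional exponent $\alpha/(2\alpha+1)$ is attainable exactly when $r\le4\alpha-1-2/\alpha$.

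Several tools are borrowed. Correcting trimming bias through smoothness follows Sasaki and Ura (2022). Estimating the terms of a Taylor expansion at several resolutions goes back to Birgé and Massart (1995), Kerkyacharian and Picard (1996) and Robins et al. (2008). The lower bounds adapt the mixtures of Robins et al. (2009) and the moment matching of Lepski, Nemirovski and Spokoiny (1999).

Section 2 sets out the model, and Section 3 studies the covariate-balancing estimator. Section 4 gives lower bounds. Sections 5 and 6 treat point and variance estimation, and Section 7 concludes. Proofs are in the Appendix.

## 2 Basic Framework

We observe $N$ independent copies of $O=(X,Z,D,Y)$. The covariate $X\in[0,1]^r$ has density $f_X$, the instrument $Z$ and treatment $D$ are binary, and $Y=Y(D)$ with potential outcomes in $[0,1]$. Write $f(z|x)=\mathbb P(Z=z|X=x)$ and
$$p_z^D(x)=\mathbb E[D|Z=z,X=x],\qquad p_z^Y(x)=\mathbb E[Y|Z=z,X=x].$$
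Let $\delta^D=p_1^D-p_0^D$ and $\delta^Y=p_1^Y-p_0^Y$.

Let $U$ be unmeasured, with $(Y(0),Y(1))\perp(D,Z)\mid(X,U)$ and $Z\perp U\mid X$. Suppose that, given $X$, either the additive effect of $Z$ on $D$ or that of $D$ on $Y$ does not depend on $U$. Wang and Tchetgen Tchetgen (2018) showed that $\delta^Y=\delta\cdot\delta^D$, where $\delta(X)=\mathbb E[Y(1)-Y(0)|X]$. If $\delta^D(X)\neq0$ almost surely, the ATE is therefore
$$\tau=\mathbb E[\delta^Y(X)/\delta^D(X)].$$

Let $\|a\|_s$ be the Hölder norm. With $\ell=\lceil s\rceil-1$, it is the largest of the sup norms of the derivatives of order at most $\ell$ and the $(s-\ell)$-Hölder constants of those of order $\ell$. Fix $\alpha,\beta>1$, $L\ge1$ and $0<c_0<1/8$.

**Assumption 2.1.** The functions $f_X,f(1|\cdot),p_0^D,p_1^D$ have $\|\cdot\|_\alpha\le L$, and $p_0^Y,p_1^Y$ have $\|\cdot\|_\beta\le L$. Also $f_X\ge c_0$, $f(z|x)\ge c_0$ and $|\delta^Y|\le|\delta^D|$.

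**Assumption 2.2.** For all $x$, $\ |\delta^D(x)|+\sum_{k=1}^r x_k(1-x_k)|\partial_k\delta^D(x)|\ge c_0$.

The last inequality in Assumption 2.1 holds because $|\delta|\le1$. Assumption 2.2 says that the first stage crosses zero with nonzero slope, both inside the cube and along its faces. It also allows the first stage to have no zero. If there is a zero, then $\mathbb E[\delta^D(X)^{-2}]=\infty$.

Let $\mathcal P$ be the set of laws satisfying both assumptions, and define
$$\mathcal R_N=\inf_{\hat\tau}\sup_{P\in\mathcal P}\mathbb E_P|\hat\tau-\tau|.$$
Throughout, $N$ is large. The constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, do not depend on $N$. In statements about risk they are uniform over $\mathcal P$.

## 3 The Covariate-Balancing Estimator

Let $u=u_K(X)$ be a vector of $K$ basis functions and let $\rho$ be strictly concave. Ai, Huang and Zhang (2022) solve $\sum_i g(O_i,\hat\theta)=0$, where $\theta=(\theta_0,\theta_1,\theta_2)$ and
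$$g(O,\theta)=\begin{pmatrix}\{(1-Z)\rho'(\theta_0^\top u)-1\}u\\ \{Z\rho'(\theta_1^\top u)-1\}u\\ \{(2Z-1)D\rho'(\theta_Z^\top u)-\tanh(\theta_2^\top u)\}u\end{pmatrix}.$$
With $\hat w(z|x)=\rho'(\hat\theta_z^\top u_K(x))$ and $\hat d(x)=\tanh(\hat\theta_2^\top u_K(x))$, their estimator is
$$\hat\tau_{cb}=\frac1N\sum_{i=1}^N\frac{(2Z_i-1)\hat w(Z_i|X_i)Y_i}{\hat d(X_i)}.\tag{3.1}$$
Their standard error is $(\hat V_{cb}/N)^{1/2}$, where $\hat V_{cb}$ is the sandwich variance from stacking (3.1) with $g$.

**Assumption 3.1.** $Y$ is binary, and the eight conditional probabilities of $(Z,D,Y)$ given $X=x$ are positive and Lipschitz in $x$. The derivative $\partial_1\delta^D$ has no zero, and $\delta^D$ has opposite signs on the faces $x_1=0$ and $x_1=1$.

**Assumption 3.2.** (i) $\rho$ is $C^3$ with $\rho''<0$, and the range of $\rho'$ contains that of $1/f$. (ii) The first entry of $u_K$ is 1, and the eigenvalues of $\mathbb E[uu^\top]$ are bounded away from zero and infinity. (iii) The norms of $u_K$ and its first two derivatives are at most $\kappa=o(N^{1/24})$. (iv) For some $\theta^*$, the three functions $\theta_j^{*\top}u_K$ approximate $(\rho')^{-1}(1/f(0|\cdot))$, $(\rho')^{-1}(1/f(1|\cdot))$ and $\tanh^{-1}\delta^D$ uniformly within $O(N^{-1/2})$.

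Assumption 3.1 makes the zero set a single surface. Assumption 3.2 parallels their sieve conditions, with slower growth of $K$. It covers correctly specified models of fixed dimension, and polynomial sieves when the functions are smooth enough.

**Theorem 3.3.** *Fix $P\in\mathcal P$. Under Assumptions 3.1 and 3.2,*

1. *$\hat\tau_{cb}-\tau\xrightarrow{d}\gamma\,\mathcal C$, where $\mathcal C$ is standard Cauchy and, with $dS$ denoting surface measure,*
$$\gamma=\pi\int_{\{\delta^D=0\}}\frac{(p_0^Y+p_1^Y)f_X}{\|\nabla\delta^D\|}\,dS>0;$$
2. *$N^2/\hat V_{cb}=O_p(1)$.*

The error in part 1 is not rescaled, so the estimator is inconsistent. By part 2 the standard error is at least of order $\sqrt N$, so the usual interval has coverage tending to one and is uninformative. Both conclusions hold even with one covariate and correct parametric models.

## 4 Lower Bounds

Define
$$e_m=\frac{(m+1)\{\beta+m(\alpha-1)\}}{2\beta+1+m(2\alpha+r)}\quad(m=0,1,2,\dots),\qquad e_\infty=\frac{\alpha\beta}{2\alpha+r}.$$
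The exponent in the abstract is $e=\min\{e_0,e_1,e_\infty\}$.

**Theorem 4.1.** *For all $\alpha,\beta>1$ and $r\ge1$,*

1. *$\mathcal R_N\gtrsim N^{-e_m}$ for each fixed $m\ge0$;*
2. *$\mathcal R_N\gtrsim N^{-e_\infty}(\log N)^{-2\beta-1}$.*

*The bounds remain true if it is known that $X$ is uniform, $f(1|x)=1/2$, $\|\delta\|_{\beta-1}\le L$, and both no-interaction conditions of Section 2 hold.*

The exponent $e_0$ applies even when the first stage is known. The exponent $e_1$ comes from small correlated oscillations of $\delta^D$ and $\delta^Y$ beside the zero set. The exponent $e_\infty$ applies even when $\delta^Y$ is known. It arises because the zero set can be displaced by about $N^{-\alpha/(2\alpha+r)}$ without detection, and this changes $\tau$ by the $\beta$th power of that distance.

## 5 Point Estimation

From now on $\beta\le\alpha$. We split $\tau$ according to the distance from the zero set, using weights that nearly cancel across it. We then estimate the Taylor expansion of each piece.

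### 5.1 Decomposition of $\tau$

Let
$$W=(1-Z,\ Z,\ (1-Z)D,\ ZD,\ (1-Z)Y,\ ZY)^\top,\qquad v(x)=f_X(x)\mathbb E[W|X=x].$$
For $y\in\mathbb R^6$, write $y^D$ for the first four coordinates and $y^Y$ for the last two. Put
$$H(y)=y_1y_4-y_2y_3,\qquad G(y)=(y_1+y_2)(y_1y_6-y_2y_5).$$
Then $H(v)=f_X^2f(0|\cdot)f(1|\cdot)\delta^D$ and $G(v)/H(v)=f_X\delta$.

Let $M=\lfloor\beta\rfloor+2$, and fix an integer $J\ge(M+1)\alpha$. Take a smooth even function $\chi$ that equals 1 on $[-1,1]$, vanishes outside $[-2,2]$, and has $\int s^i\chi(s)ds=0$ for $0\le i\le J$. The moment conditions can be met by modifying any cutoff on $1<|s|<2$. Define
$$\lambda_t(s)=\frac{\chi(s/t)-\chi(2s/t)}{s},\qquad \Phi_t(y)=G(y)\lambda_t(H(y)).$$
Sums over $t$ run through $L^2,L^2/2,L^2/4,\dots$. Telescoping and dominated convergence give
$$\tau=\sum_t\int\Phi_t(v(x))\,dx.\tag{5.1}$$

### 5.2 Estimation of the Terms

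Let $w\ge0$ be a smooth nonzero function with compact support in $(0,1)^r$. Let $\pi_i$ be a basis of the polynomials of degree at most $\lceil\alpha\rceil$, orthonormal with weight $w$. Let $P_h$ be the operator on $[0,1]^r$ with kernel
$$P_h(x,x')=h^{-r}\sum_i\pi_i(x)\,(w\pi_i)\big(x+(x'-x)/h\big).$$
It reproduces these polynomials, including at the boundary. Set
$$h_0=\Big(\frac{\log N}{N}\Big)^{\frac1{2\alpha+r}},\quad \bar h=\Big(\frac{\log N}{N}\Big)^{\frac1{2\beta+r}},\quad h_j=2^{-j}h_0,\quad \sigma_j=\Big(\frac{\log N}{Nh_j^r}\Big)^{1/2},\quad\iota_N=\bar h^{\beta-1}.$$

Split the sample into equal folds $0,\dots,M$, discarding any remainder. Let $\mu_i$ be the average over fold $i$ of the point masses at $X$ with vector weights $W$. Its mean is $v(x)dx$.

Fix a countable uniformly dense subset of $\{v_P:P\in\mathcal P\}$. The pilot $\hat v$ is its first element that minimizes, to within 1,
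$$h_0^{-\alpha}\|\hat v^D-P_{h_0}\mu_0^D\|_\infty+\bar h^{-\beta}\|\hat v^Y-P_{\bar h}\mu_0^Y\|_\infty .$$
Write $\Delta=v-\hat v$ and $\hat\Delta_i=\mu_i-\hat v\,dx$. The $k$th Taylor term of $\int\Phi_t(v)$ is $B_t[\Delta,\dots,\Delta]/k!$, where
$$B_t[a_1,\dots,a_k]=\int\Phi_t^{(k)}(\hat v(x))[a_1(x),\dots,a_k(x)]\,dx.$$
The first argument may also be a measure.

Let $\Pi_j$ apply $P_{h_j}$ to every coordinate, except that it sets the $Y$-part to zero when $h_j>\bar h$. Put $\Pi_{-1}=0$, $Q_j=\Pi_j-\Pi_{j-1}$ and $R_j=I-\Pi_{j-1}$. Expand each argument as $\Delta=\sum_jQ_j\Delta$, and let $l$ be the first position at which the largest level occurs. Moving that argument to the front and summing over its level gives, for $k\ge2$,
$$B_t[\Delta,\dots,\Delta]=\sum_{l=1}^k\sum_{\mathbf j}B_t[R_{j^*}\Delta,Q_{j_2}\Delta,\dots,Q_{j_k}\Delta].\tag{5.2}$$
Here $\mathbf j=(j_2,\dots,j_k)$ and $j^*=\max_{i\ge2}(j_i+1\{i\le l\})$.

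The Appendix shows that the size of a summand, and the standard deviation of its sample analogue, are bounded by multiples of
$$\mathsf S=\min(t,h_{j_2},\dots,h_{j_k})^\beta\prod_{i=2}^k\frac{h_{j_i}^\alpha}{t},\qquad \mathsf V=\frac1{\sqrt{Nt}}\prod_{i=2}^k\Big(\frac{\sigma_{j_i}}t+\iota_N\Big).$$
We estimate only the finitely many summands with $\mathsf V<\mathsf S$. For a cutoff $t_N\ge h_0^\alpha$, let
$$\tilde\tau=\sum_{t\ge t_N}\Big\{\int\Phi_t(\hat v)dx+B_t[\hat\Delta_1]+\sum_{k=2}^M\frac1{k!}\sum_{l=1}^k\sum_{\mathbf j:\mathsf V<\mathsf S}B_t[R_{j^*}\hat\Delta_1,Q_{j_2}\hat\Delta_2,\dots,Q_{j_k}\hat\Delta_k]\Big\}.$$
The proposed estimator $\hat\tau$ averages $\tilde\tau$ over the $M+1$ cyclic relabelings of the folds.

### 5.3 Large Sample Properties

**Theorem 5.1.** *Let $1<\beta\le\alpha$ and $r\ge1$. Take $t_N=\max\{N^{-1/(2\beta+1)},h_0^\alpha\}$ and truncate $\hat\tau$ to $[-1,1]$. Then*

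1. *$N^{-e}(\log N)^{-2\beta-1}\lesssim\mathcal R_N\le\sup_{\mathcal P}\mathbb E|\hat\tau-\tau|\lesssim N^{-e}(\log N)^C$;*
2. *if $e_0<\min(e_1,e_\infty)$, both logarithmic factors can be removed.*

The condition in part 2 is equivalent to
$$r<\min\{\alpha(2\beta-1),\ 2(\alpha+\beta)-3+2(\alpha-1)/\beta\}.\tag{5.3}$$
All three regimes occur. For $\alpha=\beta=3$, the exponent is $3/7$ when $r\le10$, $10/(r+13)$ when $11\le r\le57$, and $9/(r+6)$ thereafter. For $\alpha=\beta=2$, it is $2/5$ when $r\le6$ and $4/(r+4)$ thereafter.

## 6 Variance Estimation

Let $\omega_N=\sum_{t\ge t_N}\nabla\Phi_t$. Let $\hat v_{(i)}$ be the pilot from the relabeling in which observation $i$ lies in fold 1. Define $\hat V$ as the sample variance of $\omega_N(\hat v_{(i)}(X_i))^\top W_i$.

The efficient influence function of Wang and Tchetgen Tchetgen (2018) can be written as
$$\varphi_{eff}=\frac{2Z-1}{f(Z|X)\delta^D(X)}\big\{Y-p_Z^Y(X)-\delta(X)(D-p_Z^D(X))\big\}+\delta(X)-\tau.$$

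**Theorem 6.1.** *Let $1<\beta\le\alpha$, assume (5.3), and take $t_N=N^{-1/(2\beta+1)}/\log N$. Fix $P\in\mathcal P$ with $\mathrm{Var}(Y|D,Z,X)\ge c$. Then $\sqrt{N/\hat V}\,(\hat\tau-\tau)\xrightarrow{d}N(0,1)$ in each of the following cases:*

1. *$\delta^D$ has a zero. In this case $\hat V$ is of exact order $1/t_N$ in probability.*
2. *$\delta^D$ has no zero and $r<2(\alpha+\beta)$. In this case $\hat V\xrightarrow{p}\mathbb E[\varphi_{eff}^2]$.*

The same interval therefore serves in both cases, and the estimator is efficient in the second.

## 7 Concluding Remarks

A change of sign in the first stage makes the covariate-balancing estimator inconsistent. The ATE can still be estimated, at a rate that approaches $N^{-1/2}$ as smoothness increases.

Three questions remain. The estimator uses the constants defining $\mathcal P$, and adaptation to them is not studied. The power of the logarithm is not determined outside (5.3). Finally, the exponent is open when $\beta>\alpha$ and $\delta$ has smoothness $\beta-1$.

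The three-term formula cannot hold throughout that last range. As $r\to\infty$, we have $re_k\to\beta+(k+1)(\alpha-1)+\beta/k$ for $k\ge1$, and $re_\infty\to\alpha\beta$. Hence, for any $m\geq2$, the bound $N^{-e_m}$ of Theorem 4.1 is polynomially larger than $N^{-e}$ when $\alpha=5$, $\beta=4m^2$ and $r$ is large.

## A Appendix

### A.1 Proof of Theorem 3.3

The limit is determined by the observations with $|\hat d(X_i)|\asymp1/N$, and each of them moves $\hat d$ by at least that order. We remove this dependence by a coupling. Let $\eta=N^{-5/12}$ and $\bar g(\theta)=N^{-1}\sum_ig(O_i,\theta)$.

**Step 1: rates.** The matrix $\mathbb E\,\partial_\theta g(O,\theta^*)$ is bounded and block triangular, with uniformly negative definite diagonal blocks. Its inverse is therefore bounded. On the ball $\|\theta-\theta^*\|\le N^{-1/4}$, the sample Jacobian differs from it by $O_p(\kappa^3N^{-1/4})=o_p(1)$. Also $\|\theta^*\|=O(1)$ and $\|\bar g(\theta^*)\|=O_p(\kappa N^{-1/2})$.

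With probability tending to one, the contraction principle gives a root in this ball, and strict concavity identifies it with $\hat\theta$. On the same event,
$$\|\hat\theta-\theta\|\lesssim\|\bar g(\theta)\|\quad\text{for all $\theta$ in the ball.}\tag{A.1}$$
Thus $\hat d-\delta^D$ and $\hat w-1/f$ are uniformly $O_p(\kappa^2N^{-1/2})=o_p(\eta)$. The second derivatives of $\hat d$ are $O_p(\kappa^2)$. Difference quotients with step $N^{-1/4}$ then give $\|\nabla(\hat d-\delta^D)\|_\infty=O_p(N^{-c})$.

**Step 2: coupling.** Let $T_i=\delta^D(X_i)$ and $I=\{i:|T_i|\le\eta\}$. The point $X_i$ is determined by $T_i$ and its last $r-1$ coordinates $X_{i,-1}$. For $i\in I$, form $O_i'$ by redrawing $T_i$ from its law given $(X_{i,-1},Z_i,D_i,Y_i)$ and $|T_i|\le\eta$. This law has density $\{1+O(N^{-c})\}/(2\eta)$. For $i\notin I$, let $O_i'=O_i$. The pairs $(O_i,O_i')$ are independent, and each is exchangeable.

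Let $\hat\theta'$ and $\hat d'$ be computed from the new sample. Then $\bar g(\hat\theta')$ is the average of $g(O_i,\hat\theta')-g(O_i',\hat\theta')$. At $\theta^*$ these differences are centered and $O(\kappa^2\eta)1\{i\in I\}$. Their $\theta$-derivatives on the ball are $O(\kappa^3\eta)1\{i\in I\}$. By (A.1),
$$\|\hat d-\hat d'\|_\infty=O_p(\kappa^3\eta^{3/2}N^{-1/2}+\kappa^5\eta^2N^{-1/2})=o_p(1/N).$$

**Step 3: the limit.** Let $\xi_i=(2Z_i-1)Y_i/f(Z_i|X_i')$. Since $N^{-1}\sum_{i\notin I}T_i^{-2}=O_p(1/\eta)$, the indices outside $I$ contribute $N^{-1}\sum_{i\notin I}\xi_i/T_i+o_p(1)$ to (3.1). This average has mean tending to $\tau$ and variance $O(1/(N\eta))$.

Condition on the new sample, denoted $\mathcal F$. The variables $U_i=\hat d'(X_i)$, $i\in I$, are independent. Uniformly in $i$, they have densities $\{1+O_p(N^{-c})\}/(2\eta)$ on intervals with endpoints $\pm\eta\{1+o_p(1)\}$. As $|I|=O_p(N\eta)$, a union bound and truncated first moments give
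$$\max_I|U_i|^{-1}=O_p(N),\qquad\sum_I|U_i|^{-1}=O_p(N\log N),\qquad\sum_IU_i^{-2}=O_p(N^2).$$
By Steps 1 and 2, the indices in $I$ therefore contribute $N^{-1}\sum_I\xi_i/U_i+o_p(1)$.

Fix $s$ and put $b=s\xi_i/N$. We have $\int_{\mathbb R}\{1-\cos(b/u)\}du=\pi|b|$, and $\sin(b/u)$ is odd. The endpoint errors change these integrals by $o_p(|b|)$, and the density error changes them by $O_p(N^{-c}|b|\log N)$. Hence, uniformly in $i\in I$,
$$\mathbb E[\exp(\mathrm ib/U_i)|\mathcal F]=1-\frac{\pi|s\xi_i|+o_p(1)}{2N\eta}.$$
The law of large numbers and the coarea formula give $\pi(2N\eta)^{-1}\sum_I|\xi_i|\xrightarrow{p}\gamma$. The product over $I$ thus tends to $\exp(-\gamma|s|)$, which proves part 1.

**Step 4: the variance.** Let $\hat J=\partial_\theta\bar g(\hat\theta)$, and let $\Gamma=(\Gamma_0,\Gamma_1,\Gamma_2)$ be the $\theta$-derivative of (3.1). Let $A_i$ be the $i$th summand of (3.1) minus $\hat\tau_{cb}$. Block inversion gives
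$$\hat V_{cb}=N^{-1}\sum_i\{A_i-\ell^\top g(O_i,\hat\theta)\}^2,\qquad\ell^\top=\Gamma\hat J^{-1}.$$
By Step 3, $N^{-1}\sum A_i^2=O_p(N)$ and $\|\Gamma_0\|+\|\Gamma_1\|=O_p(\kappa\log N)$. The first entry of $\Gamma_2$ is $-N\{S_N+o_p(1)\}$, where $S_N=N^{-2}\sum_I\xi_i/U_i^2$.

Since $\int\{1-\cos(b/u^2)\}du=\sqrt{2\pi|b|}$, the calculation in Step 3 gives $|\mathbb E\exp(\mathrm isS_N)|\le\exp(-c|s|^{1/2})+o(1)$. Esseen's inequality,
$$\mathbb P(|S_N|\le\epsilon)\le C\epsilon\int_{|s|\le1/\epsilon}|\mathbb E\exp(\mathrm isS_N)|\,ds,$$
then gives $1/S_N=O_p(1)$. Because $\ell_2^\top=\Gamma_2\hat J_{22}^{-1}$, we obtain $N/\|\ell_2\|=O_p(1)$ and $\|\ell\|/\|\ell_2\|=O_p(1)$.

Finally, $N^{-1}\sum_i gg^\top(O_i,\hat\theta)$ is within $o_p(1)$ of $\Omega=\mathbb E\,gg^\top(O,\theta^*)$. Since $\mathrm{Var}(D|Z,X)\ge c$ and only the last block of $g$ involves $D$, we have $\ell^\top\Omega\ell\gtrsim\|\ell_2\|^2$. Part 2 follows from the triangle inequality. ∎

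### A.2 Proof of Theorem 4.1

**The submodel.** Let $X$ be uniform. Write $\tilde Z=2Z-1$, and define $\tilde D,\tilde Y$ likewise. Give these signs the conditional probabilities
$$\tfrac18\{1+\tilde Z\tilde D\,\delta^D(X)+\tilde Z\tilde Y\,\delta^Y(X)\},\qquad|\delta^D|\le1/3,\quad|\delta|\le1/3.$$
This law arises from the following causal model. Let $U$ and $\tilde Z$ be fair signs, independent of each other and of $X$, and let $\mathbb E[\tilde D|Z,X,U]=\tilde Z\delta^D+U/2$. Given $(X,U)$, draw $\tilde Y(d)$ independently of $(D,Z)$ with mean $\delta(X)(2d-1-2U)$. Both no-interaction conditions hold. Moreover $\mathbb E[\tilde Y|Z,X]=\tilde Z\delta^Y$ and $\mathbb E[\tilde D\tilde Y|Z,X]=0$, as required.

Put $s=x_1-1/2$. Let $\phi\colon\mathbb R\to[0,1]$ be smooth, nonzero and supported in $(1,2)$. For $r\ge2$ and $1/h$ an integer, divide $[0,1]^{r-1}$ into cubes of side $h$. Fix a smooth $\psi\colon\mathbb R^{r-1}\to[0,1]$ that is supported in the open unit cube and equals 1 on an open set. Let $\psi_j(x_{-1})$ be its rescaled copy on cube $j$.

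Every first stage below is a $C^1$-small perturbation of $s/2$, for which the left side of Assumption 2.2 is at least $1/8$. The perturbations of $\delta^D$, $\delta^Y$ and $\delta$ have amplitudes $O(\epsilon)$ times their length scales to the powers $\alpha$, $\beta$ and $\beta-1$. Hence all the stated restrictions hold for a small fixed $\epsilon$.

We use two priors (Tsybakov, 2009, Section 2.7.4). Suppose the two mixtures are within total variation $1/2$, and the prior means of $\tau$ differ by $a_N$ with standard deviations $o(a_N)$. Then $\mathcal R_N\gtrsim a_N$.

We may give the statistician a Poisson$(2N)$ sample, since it has at least $N$ points with probability tending to one. Disjoint covariate cells are then independent. Suppose $dP=(1+\nu)dP_0$, with $\nu$ supported in a cell of volume $\mathrm{vol}$ that contains $n$ observations. The likelihood ratio is $\Lambda_\nu=\prod_i(1+\nu(O_i))$, and for $\varrho\ge1$,
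$$\mathbb E_0[\varrho^n\Lambda_\nu\Lambda_{\nu'}]=\exp\{2N\,\mathrm{vol}\,(\varrho-1)+2N\varrho\,\mathbb E_0\nu\nu'\}.\tag{A.2}$$
We also use the classical integral
$$C_m(a):=\frac1\pi\int_0^\pi\frac{\cos m\vartheta}{1-a\cos\vartheta}d\vartheta=\frac1{\sqrt{1-a^2}}\Big(\frac a{1+\sqrt{1-a^2}}\Big)^m,\qquad0\le a<1.$$

**The exponent $e_0$.** Take $\delta^D=s/2$. Compare $\delta^Y=0$ with $\delta^Y=\epsilon h^\beta\phi(s/h)$, where $h=N^{-1/(2\beta+1)}$. The values of $\tau$ differ by a multiple of $h^\beta$, and (A.2) gives $\mathbb E_0\Lambda^2\le\exp(C\epsilon^2)$. This proves the bound. It remains to treat exponents smaller than $e_0$.

**The exponent $e_m<e_0$.** This inequality implies $r>2\beta-1+2m(\alpha-1)$. Choose $h$ with $N^{m+1}h^{2\beta+1+m(2\alpha+r)}\asymp1$. The bound on $r$ gives $Nh^{r+2\min(\alpha,\beta)}\lesssim1$.

Let $b_j=\phi(s/h)\psi_j$, and let the $\vartheta_j$ be independent and uniform on $[0,\pi]$. The two priors are
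$$\delta^D=\frac s2-\epsilon h^\alpha\sum_j\xi_jb_j,\qquad\delta^Y=\epsilon h^\beta\sum_j\zeta_jb_j,\qquad\xi_j=\cos\vartheta_j,\quad\zeta_j=\pm\cos m\vartheta_j.$$
The prior means of $\tau$ are
$$\pm\sum_j\int\frac{2\epsilon h^\beta b_j}{s}\,C_m\Big(\frac{2\epsilon h^\alpha b_j}{s}\Big)dx,$$
which have absolute value of order $h^{\beta+m(\alpha-1)}\asymp N^{-e_m}$. The standard deviations are $O(h^{\beta+(r-1)/2})$, which is of smaller order.

Let $P_0$ have $(\delta^D,\delta^Y)=(s/2,0)$. In a cell of volume $h^r$,
$$2N\mathbb E_0\nu\nu'=A\xi\xi'+B\zeta\zeta',\qquad A\lesssim\epsilon^2Nh^{2\alpha+r},\quad B\lesssim\epsilon^2Nh^{2\beta+r}.$$
Since $\xi$ and $\zeta$ are centered, Jensen's inequality bounds the mixture likelihood ratios $\bar\Lambda_\pm$ below by $\varrho^{-n}$, where $\varrho=\exp(Ch^{2\min(\alpha,\beta)})$. By (A.2), the squared Hellinger distance in the cell is at most
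$$\mathbb E_0[\varrho^n(\bar\Lambda_+-\bar\Lambda_-)^2]\lesssim\sum_{k,l}\frac{(\varrho A)^k(\varrho B)^l}{k!\,l!}(\mathbb E_+\xi^k\zeta^l-\mathbb E_-\xi^k\zeta^l)^2.$$
A term vanishes unless $l$ is odd. For odd $l$, $\cos^lm\vartheta$ has no frequency below $m$, so the term also vanishes unless $k\ge m$. The sum is thus $O(A^mB)$. Adding over the $h^{1-r}$ cells gives $O(\epsilon^2)$, which proves the bound.

**The exponent $e_\infty<e_0$.** Here $r\ge2$. Let $h\asymp N^{-1/(2\alpha+r)}$, $w=\epsilon h^\alpha$, $m=\lceil\log N\rceil$ and $b=w/m^2$. With $\chi$ as in Section 5.1, set
$$\delta^D=\frac12\Big\{s-w\chi(s/h)\sum_j\xi_j\psi_j\Big\},\qquad\delta^Y=\epsilon b^\beta\phi\Big(\frac{s-w}b\Big).$$
Let $\xi_j=\cos\vartheta_j$, where the $\vartheta_j$ are independent with density $(1\pm\cos m\vartheta)/\pi$ on $[0,\pi]$. The two laws of $\xi_j$ have the same moments below order $m$.

On the support of $\delta^Y$ we have $\chi(s/h)=1$ and $\delta^D\ge b/2$. The prior means of $\tau$ therefore differ by
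$$4\iint\frac{\delta^Y(s)}s\,C_m\Big(\frac{w\psi(y)}s\Big)ds\,dy.$$
The integrand is nonnegative. Where $\psi=1$, the argument of $C_m$ is at distance of order $m^{-2}$ from 1, so $C_m\gtrsim m$. The difference is thus at least of order $b^\beta/m\asymp N^{-e_\infty}(\log N)^{-2\beta-1}$. The standard deviations are $O(b^\beta h^{(r-1)/2})$, which is of smaller order.

Let $P_0$ have all $\xi_j=0$. In the column over cube $j$, $2N\mathbb E_0\nu\nu'=A\xi\xi'$ with $A\le1$. By (A.2), $\mathbb E_0(\bar\Lambda_+-\bar\Lambda_-)^2\le4\sum_{k\ge m}1/k!$. The total variation distance is therefore $O(h^{1-r}/\sqrt{m!})\to0$. ∎

### A.3 Two Lemmas

**Preliminaries.** The kernel $P_h(x,x')$ vanishes unless $\|x-x'\|_\infty\le h$, and its $x$-derivatives of order $i$ are $O(h^{-r-i})$. Hence $P_h$ is uniformly bounded on $L^2$. Polynomial reproduction and Taylor's theorem give, for $s\in\{\alpha,\beta\}$,
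$$\|P_ha-a\|_\infty\lesssim h^s\|a\|_s,\qquad\|P_ha\|_s\lesssim\|a\|_s,\qquad\|\nabla a\|_\infty\lesssim h^{-1}\|a\|_\infty+h^{s-1}\|a\|_s.$$

Bernstein's inequality on a polynomially fine grid shows that, with probability $1-O(1/N)$, the criterion defining $\hat v$ is bounded at $v$. On this event,
$$\|\Delta^D\|_\infty\lesssim h_0^\alpha,\qquad\|\Delta^Y\|_\infty\lesssim\bar h^\beta,\qquad\|\nabla\Delta^D\|_\infty\lesssim h_0^{\alpha-1},\qquad\|\nabla\Delta^Y\|_\infty\lesssim\iota_N.$$
We condition on fold 0 and work on this event.

Let $y=\hat v+\theta\Delta$ with $0\le\theta\le1$. Then $H(y)$ satisfies Assumption 2.2 with a smaller constant. Consider a small box of fixed size that contains a point where $|H(y)|$ is small. On it, some $|\partial_kH(y)|$ is bounded below, and $x_k$ is bounded away from 0 and 1. Consequently $\{|H(y)|\le t\}$ has volume $O(t)$, and for small $t$ each of its points is within $O(t)$ of a zero.

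Both $v$ and $\hat v$ satisfy $|G|\le L|H|$, and $G$ is linear in the $Y$-part. Hence
$$|G(y)|\lesssim|H(y)|+h_0^\alpha.\tag{A.3}$$

Say that $a\in\mathbb R^6$ has *size* $b\le1$ if $\|a^D\|\lesssim b^\alpha$ and $\|a^Y\|\lesssim b^\beta$. A function has size $b$ if its values do and $\|a^D\|_\alpha+\|a^Y\|_\beta\lesssim1$. Thus $\Delta$ has size $h_0$, and $Q_j\Delta$ and $R_j\Delta$ have size $h_j$.

At any bounded point where $|G|\lesssim t$, we have $\|\Phi_t^{(k)}\|\lesssim t^{-k}$. At most one argument of $\Phi_t^{(k)}$ acts through its $Y$-part. Suppose $a_i$ has size $b_i$ and $b_1$ is the smallest. Since $\beta\le\alpha$, at such a point
$$|\Phi_t^{(k)}[a_1,\dots,a_k]|\lesssim t^{-k}b_1^\beta\prod_{i\ge2}b_i^\alpha.\tag{A.4}$$

The first lemma measures the cancellation across the zero set.

**Lemma A.1.** *For every $t$, $|\int\Phi_t(v)dx|\lesssim t^\beta$. Let $t\ge h_0^\alpha$, $1\le k\le M+1$ and $y=\hat v+\theta\Delta$ with $0\le\theta\le1$. If the functions $a_i$ have sizes $b_i$ with $b_1\le b_i\le h_0$, then*
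$$\Big|\int\Phi_t^{(k)}(y)[a_1,\dots,a_k]dx\Big|\lesssim\min(t,b_1)^\beta\prod_{i\ge2}\frac{b_i^\alpha}t.$$

*Proof.* The integrand is supported in $\{|H(y)|\le2t\}$. If $b_1\le t$, the claim follows from (A.3) and (A.4).

Suppose $t<b_1$. Use a fixed smooth partition of unity on small boxes. In a box that meets the support, integrate first along a coordinate $s$ in which $H(y)$ has slope bounded away from zero and the box avoids the faces. On each such line, the integrand is either zero or supported within $O(t)$ of a point $s_0$ with $|H(y(s_0))|\le2t$.

Replace $y$ and the $a_i$ by their Taylor polynomials at $s_0$, of degree $\lceil\alpha\rceil-1$ in the $D$-part and $\lceil\beta\rceil-1$ in the $Y$-part. Denote them by $\bar y$ and $\bar a_i$. The function $H(\bar y)$ has the same value and slope as $H(y)$ at $s_0$. If the boxes are small enough, its slope stays bounded away from zero. The new integrand is then also supported in a window of length $O(t)$.

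On this window all Taylor errors have size $t$, and $|G|\lesssim t$ between $y$ and $\bar y$. By (A.4), replacing $a_i$ changes the integrand by $O(t^{\beta-k}\prod_{l\ne i}b_l^\alpha)$. Replacing $y$ changes it by $O(t^{\beta-k-1}\prod_lb_l^\alpha)$. Since $b_1\le b_i$ and $b_1^\alpha\le t$, both changes integrate to at most the asserted order.

The new integrand is a finite sum of terms $\lambda_t^{(j)}(H(\bar y))$ times smooth compactly supported functions with bounded derivatives. Substitute $z=H(\bar y(s))$ and integrate by parts. Each term becomes $\int\lambda_t(z)F(z)dz$, where $F$ has bounded derivatives of every order.

Now $\int z^i\lambda_t(z)dz=0$ for $0\le i\le J$. For $i=0$ this holds because $\lambda_t$ is odd, and for $i\ge1$ it follows from the moments of $\chi$. Each term is therefore $O(t^J)$. This is within the asserted bound, because $J\ge k\alpha$ and $b_i>t$.

The same argument with $k=0$ and $y=v$ proves the first claim for small $t$. For $t$ bounded below that claim is immediate. ∎

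**Lemma A.2.** *Summing over $2\le k\le M$, $t\ge t_N$ and all $\mathbf j$,*
$$\sum\min(\mathsf S,\mathsf V)\lesssim\{N^{-e'}+\iota_N(Nt_N)^{-1/2}\}(\log N)^C$$
*holds with $e'=e$. Under (5.3) it holds with some $e'>e_0$.*

*Proof.* We first show that $e<e_m$ for $m\ge2$. Put $a=\alpha-1$, $A=e(2\beta+1)$ and $B=e(2\alpha+r)$. The definition of $e$ gives $A\le\beta$, $B\le\alpha\beta$ and $A+B\le2(\beta+a)$. We need $A+mB<(m+1)(\beta+ma)$. If $\beta<m+1$, this follows from $A+mB\le(m+1)\beta+ma\beta$. Otherwise $\beta\ge3$, so $\beta\le2a\le ma$, and then $A+mB<2m(\beta+a)\le(m+1)(\beta+ma)$.

Thus $e'=e$ satisfies, for $1\le m<M$,
$$e'\le e_m,\qquad(1-e'/e_0)+m(1-e'/e_\infty)\ge0.\tag{A.5}$$
Under (5.3) these inequalities are strict, so they also hold for some $e'>e_0$.

Each factor $h_j^\alpha/t$ is at most one. The terms with some $h_{j_i}<1/N$ therefore have total $\mathsf S$ at most $N^{-1}(\log N)^C$. There are at most $(\log N)^C$ other terms, so it suffices to bound each one.

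Expand the product in $\mathsf V$. The part with no factor $\sigma_j$ is at most $\iota_N(Nt_N)^{-1/2}$. Consider a part with $m\ge1$ such factors. Write $t=N^{-u}$, and let $N^{-w}$ be the geometric mean of the corresponding $h_j$. Then $u\le\alpha w$. Up to logarithms, the part is at most $N^{-V}$, while $\mathsf S\le N^{-S}$, where
$$S=\beta\max(u,w)+m(\alpha w-u),\qquad2V=1-u+m(1-rw-2u).$$

It remains to show that $S\le e'$ implies $V\ge e'$. Put $u_1=e'/(\beta+ma)$ and $u_2=e'/\beta$, and suppose $S\le e'$. Then $u\le u_2$.

- If $u\le u_1$, then $(\beta+m\alpha)w\le e'+mu_1$, so $w\le u_1$.
- If $u\ge u_1$, then $(u,w)$ lies on or below the line $(\beta-m)u+m\alpha w=e'$, which passes through $(u_1,u_1)$ and $(u_2,u_2/\alpha)$.

Since $V$ is affine and decreasing in both variables, it suffices to check these two points. At them, $V\ge e'$ is exactly the first and the second inequality in (A.5). ∎

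### A.4 Proof of Theorem 5.1

The lower bounds come from Theorem 4.1. The failure of the pilot event contributes $O(1/N)$ to the risk after truncation.

**Bias.** By (5.1) and Lemma A.1, omitting $t<t_N$ costs $O(t_N^\beta)$. For $t\ge t_N$, apply Lemma A.1 with $k=M+1$ and all $a_i=\Delta$. The Taylor remainder is then $O(t^\beta(h_0^\alpha/t)^M)$. Since $M>\beta$, these remainders sum to $O(t_N^\beta)$. Each omitted summand of (5.2) is $O(\mathsf S)$, again by Lemma A.1. Each retained summand is estimated without bias, because the folds are independent.

**Variance.** The $L^2$ norm of $\Phi_t^{(k)}(\hat v)$ is $O(t^{1/2-k})$. The linear terms therefore have total standard deviation $O((Nt_N)^{-1/2})$.

For $k\ge2$ we also need
$$\|\Phi_t^{(k)}(\hat v)[(0,\Delta^Y),\cdot,\dots,\cdot]\|\lesssim t^{-k}(h_0^\alpha+t\iota_N).\tag{A.6}$$
The left side vanishes unless $|H(v)|\lesssim t$, and it is at most of order $t^{-k}\{|G(\hat v^D,\Delta^Y)|+t\|\Delta^Y\|\}$. This proves (A.6) when $t$ is bounded below. For small $t$, move a distance $O(t)$ to a zero of $H(v)$. There $G(v)=0$ and $|G(\hat v)|\lesssim h_0^\alpha$, so $|G(\hat v^D,\Delta^Y)|\lesssim h_0^\alpha$. The gradient of $G(\hat v^D,\Delta^Y)$ is $O(\iota_N)$, and (A.6) follows.

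Now take a retained summand, and order its arguments so that $j_2$ is the largest of $j_2,\dots,j_k$. Write its estimation error as a sum of $k$ terms. In the $i$th term, the arguments before $i$ are replaced by their means, argument $i$ is centered, and later arguments are unchanged. Given the other folds, this term is a centered average over fold $i$. Since $Q_j$ and $R_j$ are bounded on $L^2$, its variance is at most of order $N^{-1}\mathbb E\|F_i\|_2^2$, where $F_i(x)$ is the coefficient of argument $i$.

For all $x$ we have $\mathbb E\|Q_j\hat\Delta(x)\|^2\lesssim\sigma_j^2$. Indeed, the variance is $O(1/(Nh_j^r))$, and $h_j^\alpha\le h_0^\alpha\le\sigma_j$. The $Y$-part is present only when $h_j\le\bar h$, in which case $h_j^\beta\le\sigma_j$. The term $i=1$ thus has standard deviation $O(\mathsf V)$.

For $i\ge2$, the first argument $R_{j^*}\Delta$ must supply the missing factor $\sigma_{j_i}+t\iota_N$.

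- Its $D$-part does so, because it is $O(h_0^\alpha)$.
- If its $Y$-part equals $\Delta^Y$, then (A.6) supplies the factor.
- Otherwise $h_{j_2}\le\bar h$, and its $Y$-part is $O(h_{j_2}^\beta)=O(\sigma_{j_2})$. This settles $i=2$. For $i>2$, the second argument is $Q_{j_2}\Delta$ and acts only through its $D$-part, which is $O(h_0^\alpha)=O(\sigma_{j_i})$.

Hence every retained summand has standard deviation $O(\mathsf V)$. Altogether, the conditional mean absolute error of $\tilde\tau$ is at most of order
$$t_N^\beta+(Nt_N)^{-1/2}+\sum\min(\mathsf S,\mathsf V).$$
We have $t_N^\beta\le N^{-e_0}+(\log N/N)^{e_\infty}$ and $(Nt_N)^{-1/2}\le N^{-e_0}$, and $\iota_N$ is polynomially small. Lemma A.2 now gives both parts. ∎

### A.5 Proof of Theorem 6.1

Let $\varphi_N=\omega_N(v(X))^\top W$ and $s_N^2=\mathrm{Var}(\varphi_N)$. By (5.3), $h_0^\alpha/t_N\to0$.

**Case 1.** We have $|\varphi_N|\lesssim1/t_N$ and $\mathbb E\varphi_N^2\lesssim1/t_N$. The set $\{2t_N\le|H(v)|\le4t_N\}$ has volume of order $t_N$. On it, the coefficient of $Y$ in $\varphi_N$ has absolute value of order $1/t_N$. The variance condition therefore gives $s_N^2\asymp1/t_N$.

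The proof of Theorem 5.1 shows that $\tilde\tau-\tau$ is the centered average of $\omega_N(\hat v(X))^\top W$ over fold 1, plus a remainder. The remainder is $O_p(t_N^\beta+\sum\min(\mathsf S,\mathsf V))$, which is $o_p(s_N/\sqrt N)$ by Lemma A.2.

Change $\hat v^Y$ to $v^Y$ using (A.6), and then change $\hat v^D$ to $v^D$. This gives
$$\|\omega_N(\hat v)-\omega_N(v)\|_2\lesssim t_N^{-1/2}(h_0^\alpha/t_N+\iota_N)=o(s_N).\tag{A.7}$$
Averaging over the relabelings, we obtain
$$\hat\tau-\tau=\frac1N\sum_i\{\varphi_N(O_i)-\mathbb E\varphi_N\}+o_p(s_N/\sqrt N).$$
Since $\|\varphi_N\|_\infty=o(\sqrt Ns_N)$, Lindeberg's theorem applies. By Chebyshev's inequality, the sample variance of $\varphi_N$ is $s_N^2\{1+o_p(1)\}$. By (A.7), the same holds for $\hat V$.

**Case 2.** Now $|H(v)|$ and $|H(\hat v)|$ are bounded below, so only a fixed finite set of $t$ contributes. For large $N$, $\omega_N(v)=\nabla(G/H)(v)$, and differentiation gives $\varphi_N=\varphi_{eff}+\tau$.

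The Taylor remainder is $O(h_0^{3\alpha})=o(N^{-1/2})$, since $M\ge3$ and $r<4\alpha$. Choose $w_0$ with $1/(2\alpha+2\beta)<w_0<1/r$, and use the notation of Lemma A.2 with $u=0$. If $w\ge w_0$, then $S\ge(\alpha+\beta)w_0>1/2$. If $w\le w_0$, then $V\ge1-rw_0/2>1/2$. Hence $\sum\min(\mathsf S,\mathsf V)=o(N^{-1/2})$ over the contributing $t$. The left side of (A.7) tends to zero, and the argument concludes as in Case 1. ∎
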